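# Worst-Case Regret of Tuned and Frozen Lookaheads: One storage device with independent rolling forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghadimi and Powell control energy storage under rolling wind forecasts by re-solving a deterministic lookahead in every period, with forecast multipliers tuned in a simulator. We determine how far this approach is from the best possible, in worst-case regret against perfect information. We use their single-device model, with known nonnegative prices that do not exceed the value of serving load, and martingale forecasts that are independent across delivery periods. Let $\nu$ measure the largest ratio of the forecast error at a given lead to the square root of that lead. We show that the minimax regret per period is of order $\nu$. This order is attained without tuning by a lookahead that plans to the end of the horizon using expected wind surpluses, and ignores forecast updates until the battery or its plan completes a cycle. In contrast, when each forecast is revised $H$ times, there are instances on which every lookup table of multipliers has regret of order at least $\nu\sqrt H$ per period. A factor $H^{1/4}$ is unavoidable even for arbitrary time-independent transformations of the current forecasts.

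## 1 Introduction

A wind forecast for a given delivery time is revised many times before the energy arrives. A storage operator must decide both how to use the forecast and how often to react to its revisions. Reacting has a cost, because energy that is bought after one revision and sold after the next suffers conversion losses.

Ghadimi and Powell (2022) address this problem with a parametric cost function approximation (CFA). In each period they solve a linear program in which the forecasts are multiplied by factors depending on the lead time. They tune the factors by stochastic search, bound the effort needed to approach a stationary point of a smoothed objective, and report gains over the untuned lookahead. Neither that paper nor its companion (Powell and Ghadimi, 2022) bounds the distance between the best tuned policy and an optimal one.

Several related ideas are known. The instability of rolling plans is called *nervousness* in production planning, where freezing the schedule is a standard remedy (Blackburn et al., 1986). In revenue management, re-solving can hurt (Cooper, 2002), and infrequent re-solving with thresholding improves the order of the regret (Bumpensanti and Wang, 2020). Closest in spirit is the committed horizon control of Chen et al. (2016), which selects a fixed commitment length for online optimization with switching costs and noisy predictions. Lu et al. (2006) bound the losses of inventory heuristics under martingale forecasts. Recent work on storage treats random prices (Anunrojwong et al., 2026) and regret against a class of fixed policies (Asgari and Neely, 2026).

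We also build on the deterministic theory of storage. There, shadow prices change only when the device is full or empty, and reaching both limits shields earlier decisions from later data (Cruise et al., 2019; see also Prat et al., 2024). We know of no earlier minimax regret bound for storage with rolling forecasts.

Our contributions are as follows. They concern one device under Assumptions 1 and 2 below.

First, we bound what tuning can achieve. Suppose that each forecast receives $H$ proportional Gaussian revisions of relative size $\rho\le H^{-1/2}$. We give instances on which the best lookup table has regret of order at least $\sqrt H$ times that of an optimal policy. We also prove lower bounds for all time-independent transformations of the forecast vector.

Second, we construct a frozen lookahead whose regret per period is at most $250\bar P\nu$, where $\bar P$ is the highest price and $\nu$ is defined in (1). The bound does not depend on the capacity, the power limits or the horizon. If all revisions have standard deviation $\sigma$, then $\nu=\sigma$, although the total forecast error is $\sigma\sqrt H$.

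Third, we show that no policy improves this order in the worst case. This holds for every profile of Gaussian revision variances, over horizons of at least $8H$ periods.

Sections 2 and 3 describe the forecasts and the storage model. Section 4 proves the lower bounds, Section 5 presents and analyzes the algorithm, and Section 6 concludes.

## 2 Rolling Forecasts

The periods are $t=0,\dots,T$. Let $f_{t,t'}$ be the forecast made at time $t$ for period $t'\ge t$. The available wind is $E_t=f_{t,t}^+$, and $\mathcal F_t$ is generated by the forecasts made up to time $t$. We use the martingale model of forecast evolution (Heath and Jackson, 1994) in the following form.

**Assumption 1.** The processes $(f_{t,t'})_{0\le t\le t'}$, for $t'=0,\dots,T$, are independent square-integrable martingales.

We measure forecast quality by a number $\nu$ such that

$$
\mathbb E[\nu_{t'}^2]\le\nu^2\quad\text{for all }t'\ge1,\qquad\text{where}\quad \nu_{t'}^2=\max_{t<t'}\frac{\operatorname{Var}(f_{t',t'}\mid\mathcal F_t)}{t'-t}. \tag{1}
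$$

Two special cases appear in the lower bounds. In both, a forecast is revised at time $t$ only if $\tau=t'-t+1\le H$, and the $Z_{t,t'}$ are independent standard normal variables. Both allow *calm* periods, whose forecasts are identically zero.

**The additive model.** Here $f_{t,t'}=f_{t-1,t'}+\sigma_\tau Z_{t,t'}$. We take

$$
\nu^2=\max_{1\le L\le H}\frac{\sigma_1^2+\dots+\sigma_L^2}{L}. \tag{2}
$$

**The proportional model.** Here $f_{t,t'}=f_{t-1,t'}(1+\rho Z_{t,t'})$, with deterministic $f_{0,t'}\in[0,\bar f]$. This is the model of Ghadimi and Powell with independent revisions proportional to the forecast. We assume $\rho^2H\le1$, which holds for the values $\rho=0.2$ and $H=23$ in their lookup table experiments. Then

$$
\mathbb E f_{t,t'}^2\le3\bar f^2,\qquad \operatorname{Var}(f_{t',t'}\mid\mathcal F_t)\le2\rho^2(t'-t)f_{t,t'}^2 .
$$

By Doob's inequality we may take $\nu=5\rho\bar f$.

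## 3 Energy Storage Model

We recall the model of Ghadimi and Powell and reduce it to a scalar form.

**The state variables.** The state consists of the storage level $R_t\in[0,K]$ and the forecasts. The loads $D_t\ge0$, grid prices $P_t$ and market prices $P_t^m$ are deterministic.

**The decision variables.** There are six nonnegative flows among wind ($w$), storage ($r$), grid ($g$) and demand ($d$). Write $y_t=\beta^c(x_t^{wr}+x_t^{gr})$ and $z_t=x_t^{rd}+x_t^{rg}$, where $\beta^c,\beta^d\in(0,1)$ are the efficiencies. With $\Gamma=\beta^c\gamma^c$, the constraints are

$$
\begin{gathered}
x_t^{wd}+\beta^dx_t^{rd}+x_t^{gd}\le D_t,\qquad x_t^{wd}+x_t^{wr}\le E_t,\\
z_t\le\min\{R_t,\gamma^d\},\qquad y_t\le\Gamma,\qquad R_t-z_t+y_t\le K.
\end{gathered}
$$

**The exogenous information and the transition function.** The revisions of period $t$ are observed before its decision, and $R_{t+1}=R_t-z_t+y_t$.

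**The objective function.** With a penalty $C^P$ for unserved load, period $t$ costs

$$
C^PD_t-(C^P+P_t^m)(x_t^{wd}+\beta^dx_t^{rd}+x_t^{gd})-P_t(\beta^dx_t^{rg}-x_t^{gr}-x_t^{gd}).
$$

The *regret* of a policy is its expected total cost minus the expected optimal cost of an operator who knows all the wind in advance.

**Assumption 2.** $0\le P_t\le C^P+P_t^m$ for all $t$.

Under this assumption it is optimal to serve the whole load. Minimizing over the flows for given $y_t$ and $z_t$ leaves the cost

$$
-P_t^mD_t+P_t(D_t+y_t/\beta^c-E_t)^+-\beta^dP_tz_t.
$$

Up to a term that no decision affects, this equals $b_t(y_t-A_t)^+-s_tz_t$, where

$$
b_t=P_t/\beta^c,\qquad s_t=\beta^dP_t,\qquad A_t=\min\{\beta^c(f_{t,t}-D_t)^+,\Gamma\}. \tag{3}
$$

We call these the buying price, the selling price and the *surplus*. Put $\bar P=\max_tP_t$ and $\bar b=\bar P/\beta^c$.

Split period $t$ into a discharge step $2t+1$ and a charge step $2t+2$, giving $N=2T+2$ steps. Changing the level by $u$ costs

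$$
c_{2t+1}(u)=s_tu\ \text{ on }[-\gamma^d,0],\qquad c_{2t+2}(u)=b_t(u-A_t)^+\ \text{ on }[0,\Gamma].
$$

The only remaining constraint is that the level lies in $[0,K]$ after each step.

Let $V_i(R;a)$ be the optimal cost of the steps after $i$, starting from level $R$ with a known surplus vector $a$. It is convex in $R$. It is also $\bar b$-Lipschitz: the optimal actions for $R$ can be applied from $R'$ and truncated at the storage limits, with total truncation at most $|R-R'|$.

## 4 Limits on Designing Policies

### 4.1 The policy classes

A deterministic lookahead solves the planning problem over a window of at least $H$ future periods, cut off at $T$. It implements the current decision and repeats. The current wind is known, and ties may be broken arbitrarily.

A *stationary parameterization* sets the wind bounds for the next $H$ periods to

$$
\Phi(f_{t,t},\dots,f_{t,t+H})\in\mathbb R_+^H,
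$$

where $\Phi$ is measurable and does not depend on $t$. Forecasts beyond $T$ are read as zero. If the window is longer than $H$, the remaining bounds may be any nonnegative numbers.

A *lookup table* is the special case $\Phi_\tau=\theta_\tau f_{t,t+\tau}^+$ with $\theta_\tau\ge0$. It includes the constant and exponential parameterizations of Ghadimi and Powell. In all lower bounds, $\Phi$ may be chosen with full knowledge of the instance.

### 4.2 A family of instances

Fix the efficiencies. Throughout this section, $c$ denotes positive constants that depend only on them. Put

$$
\beta=\beta^c\beta^d,\qquad \kappa=1-\beta,\qquad p=\beta+\kappa/2.
$$

Since $s_t=\beta b_t$, one price determines the other. Take $D_t=0$, $R_0=0$, $\Gamma=\gamma^d=K$, and $C^P$ large enough for Assumption 2.

An *episode* has $2n+2$ periods, numbered as follows.

| Period $j$ | Price | Wind |
|---|---|---|
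| $0$ | $b_0=p$ | calm |
| $1,\dots,n$, if a buying period | $b_j=\beta+\kappa(\frac34+\frac j{8n})$ | calm |
| $1,\dots,n$, if a selling period | $s_j=\beta+\kappa(\frac14-\frac j{8n})$ | calm |
| $n+1,\dots,2n$ | $b_j=1$ | mean forecast $\bar f$ |
| $2n+1$ | $s_{2n+1}=1$ | calm |

Buying and selling periods alternate. Period 1 is a buying period in episodes of type I and a selling period in episodes of type II. We fill the horizon with complete episodes of alternating types. Any leftover periods are calm and have price zero. Thus $\bar P=1/\beta^d$.

Within an episode, let $Y_j$ be the level after period $j$, and let $U=\beta^c\sum_{j=n+1}^{2n}E_j$. Define

$$
M=\sum_{j=1}^n|Y_j-Y_{j-1}|+|Y_n+U-K|.
$$

Fix $\varepsilon>0$, to be taken sufficiently small at the end of each proof. In the additive model, choose $\bar f$ so large that $U$ is within $\varepsilon$ in $L^1$ of the Gaussian variable $\beta^c\sum_{j=n+1}^{2n}f_{j,j}$. In both models, then choose $K$ so large that $\mathbb E(U-K)^+\le\varepsilon$. These choices do not depend on the policy.

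**Lemma 4.1.** *The regret of any policy is at least $\sum(\frac\kappa4\mathbb EM-\varepsilon)$, where the sum is over episodes.*

*Proof.* Let $g_t$ be the energy bought in period $t$ and $w$ the total unused wind, both in stored units. Let $R$ be the level after the last episode. Energy balance gives

$$
\sum_t(b_tg_t-s_tz_t)=\sum_t\big[(b_t-p)g_t+(p-s_t)z_t\big]+pw+pR-p\sum U,
$$

where $t$ runs through the episodes. For the final sale $z$ of an episode, write $(p-1)z=(1-p)(K-z)-(1-p)K$. The cost is then $-\sum[pU+(1-p)K]$ plus nonnegative terms.

The following quantities have coefficients of at least $\kappa/4$: purchases after period 0, sales before period $2n+1$, unused wind, and the shortfall $K-z$. Within each episode they add up to at least $M$.

An operator who knows $U$ can buy $(K-U)^+$ in period 0, store wind until the battery is full, and sell $K$ at the end. Her nonnegative terms total $p(U-K)^+$ per episode. ∎

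**Theorem 4.1.** *Let $\sigma_1,\dots,\sigma_H$ be arbitrary and $T\ge8H$. There is an instance of the additive model on which every policy has regret at least $c\bar P\nu T$, with $\nu$ given by (2).*

*Proof.* Let $n$ attain the maximum in (2). Given the information in period 0 of an episode, its $n$ winds have independent forecast errors, each of variance at least $n\nu^2$. Since $Y_0$ is chosen at that time,

$$
\mathbb EM\ge\mathbb E|Y_0+U-K|\ge\sqrt{2/\pi}\,\beta^cn\nu-\varepsilon.
$$

There are at least $T/(8n)$ episodes, so Lemma 4.1 gives the result. ∎

### 4.3 The parametric cost function approximation

Now suppose that $H\ge20$, $2\le n\le H/4$ and $T\ge8H$, and fix a stationary parameterization. For $1\le j\le n$, let $X_j$ be the total surplus that the lookahead in period $j$ assigns to periods $j+1,\dots,2n$, capped at $K$. Put $X_{n+1}=U$.

The vector $(X_1,\dots,X_{n+1})$ has the same law in all episodes contained in $[H,T-2H]$, whatever their type. For such an episode, define

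$$
W=\sum_{j=2}^{n+1}\mathbb E|X_j-X_{j-1}|.
$$

The next lemma shows that the policy pays for every change in its plan.

**Lemma 4.2.** *The regret is at least $cTW/n-T\varepsilon$.*

*Proof.* Consider the planning problem in period $j$, with planned surpluses $a_t$. Let $\lambda_t(R)$ be minus the right derivative of its cost-to-go at the start of period $t$. Set $\lambda_t(R)=0$ for $R\ge K$ and for $t$ beyond the window.

The power limits are redundant in these instances. The surplus shifts the marginal value, the option to buy caps it, and the option to sell gives it a floor. Hence

$$
\lambda_t(R)=\max\{s_t,\min\{b_t,\lambda_{t+1}(R+a_t)\}\},\qquad 0\le R<K.
$$

In particular, $\lambda_t\le1$ everywhere and $\lambda_{2n+1}=1$ on $[0,K)$.

If $R<K-X_j$, the planned surplus does not fill the battery before the final sale. Thus $\lambda_{j+1}(R)\ge\min\{1,b_{j+1},\dots,b_{2n}\}$, which exceeds $b_j$ in a buying period. If $K-X_j\le R<K$, the surplus does fill it. Thus $\lambda_{j+1}(R)\le\max\{s_{j+1},\dots,s_{2n}\}$, which is below $s_j$ in a selling period. Every optimal decision therefore satisfies

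$$
Y_j\ge K-X_j\ \text{ in buying periods},\qquad Y_j\le K-X_j\ \text{ in selling periods}.
$$

For $2\le j\le n$, it follows that $|Y_j-Y_{j-1}|$ is at least $(X_j-X_{j-1})^+$ in one type of episode, and at least $(X_{j-1}-X_j)^+$ in the other. In the same way, $|Y_n+U-K|$ is at least $(U-X_n)^+$ in one type and $(X_n-U)^+$ in the other.

Two consecutive episodes in $[H,T-2H]$ thus contribute at least $W$ to $\sum\mathbb EM$. There are at least $cT/n$ disjoint such pairs, and Lemma 4.1 applies. ∎

**Theorem 4.2.** *Let $H\ge20$ and $T\ge8H$.*

*a) For every $\bar f>0$ and $0<\rho\le H^{-1/2}$, there is an instance of the proportional model on which every lookup table has regret at least $c\bar P\nu\sqrt H\,T$, where $\nu=5\rho\bar f$.*

*b) There is an instance of the additive model, with $\sigma_\tau=\sigma$ for all $\tau$ and deterministic initial forecasts, on which every stationary parameterization has regret at least $c\bar P\sigma H^{1/4}T$.*

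*c) Suppose instead that the initial forecasts in b) may be independent Gaussian variables, observed at time 0 after $\Phi$ is chosen. Then the bound improves to $c\bar P\sigma\sqrt H\,T$.*

*Proof.* For $2\le j\le n$, obtain $X_j'$ from $X_j$ by resampling the revisions of period $j$. The triangle inequality gives

$$
\mathbb E|X_j-X_j'|\le2\,\mathbb E|X_j-X_{j-1}|,\qquad \mathbb E|X_j-U|\le W. \tag{4}
$$

Take $n=\lfloor H/4\rfloor$ in a) and c), and $n=\lceil\sqrt H\rceil$ in b). By Lemma 4.2, it suffices to prove that $W\ge c\nu n^{3/2}$.

*Part a).* Since $\rho\sqrt n\le1$, we may assume $W\le\beta^cn\bar f/2$. Fix $j$, and write $X_j=\min\{K,S\}$, where $S=\beta^c\sum_{t'}\theta_{t'-j}f_{j,t'}^+$. Sums here run over the $n$ windy periods of the episode.

Each of their forecasts satisfies $\bar f\le\mathbb Ef^+\le\sqrt3\,\bar f$. By (4),

$$
\beta^cn\bar f/2\le\mathbb EX_j\le3n\bar f.
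$$

Consequently $\Theta:=\sum_{t'}\theta_{t'-j}\ge n/4$ and $\mathbb P(S\ge K)\le3n\bar f/K$.

Put $w_{t'}=\theta_{t'-j}f_{j-1,t'}^+$. The sum of these weights has mean at least $\Theta\bar f$ and second moment at most $3\Theta^2\bar f^2$. By the Paley–Zygmund inequality, it is at least $n\bar f/8$ with probability at least $1/12$. On that event, $\|w\|_2\ge\sqrt n\,\bar f/8$.

Let $S'$ be the resampled value of $S$. Given the information in period $j-1$, the variable $(S-S')/\beta^c$ equals $\sum w_{t'}\zeta_{t'}$ plus an independent symmetric term coming from negative forecasts. The $\zeta_{t'}$ are independent copies of

$$
\zeta=(1+\rho Z)^+-(1+\rho Z')^+.
$$

This variable is symmetric. It satisfies $|\zeta|\le\rho|Z-Z'|$, with equality when $Z,Z'\ge0$. Hence $\mathbb E\zeta^2\ge c\rho^2$ and $\mathbb E\zeta^4\le12\rho^4$.

Apply the Paley–Zygmund inequality conditionally to $(\sum w_{t'}\zeta_{t'})^2$. The additional symmetric term reduces the resulting probability by at most one half. For an absolute constant $c_1>0$, we obtain

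$$
\mathbb P\big(|S-S'|\ge c\rho\bar f\sqrt n\big)\ge c_1.
$$

Choose $K\ge12n\bar f/c_1$. Then $S$ or $S'$ reaches the cap with probability at most $c_1/2$, so $\mathbb E|X_j-X_j'|\ge c\rho\bar f\sqrt n$. Summing over $j$ and using (4) proves the claim.

*Parts b) and c).* Let the initial forecasts of windy periods have variance $v=0$ in b) and $v=\sigma^2H^2$ in c). Put $\Sigma^2=v+H\sigma^2$ and $I=\lfloor\Sigma/\sigma\rfloor$. In both cases $\nu=\sigma$, and $I$ is within absolute constant factors of $n$.

Fix $j$. Then $X_j=F(f)$ for some function $F$ of the current forecast window $f$, whose coordinates are independent Gaussians. We use a rotation argument in the manner of Kindler and O'Donnell (2012).

For a coordinate with mean $\mu$ and variance $\varsigma^2$, define $\alpha\in[0,\pi/2]$ by $\cos\alpha=1-\sigma^2/\varsigma^2$ if it is revised in period $j$. Otherwise put $\alpha=0$. Using fresh standard normals $G,G'$ for each coordinate, set

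$$
f^{(i)}=\mu+\varsigma(G\cos i\alpha+G'\sin i\alpha),\qquad i=0,\dots,I.
$$

Each pair $(F(f^{(i)}),F(f^{(i+1)}))$ has the law of $(X_j,X_j')$.

For the $n$ winds of this episode, $\Sigma^2/2\le\varsigma^2\le\Sigma^2$. The inequalities $4\alpha^2/\pi^2\le1-\cos\alpha\le\alpha^2/2$ give $0.7\le I\alpha\le2.3$. The corresponding coordinates of $f^{(0)}-f^{(I)}$ therefore have variance at least $\Sigma^2/5$.

Continue $f^{(0)}$ and $f^{(I)}$ with independent future revisions, obtaining totals $U$ and $U'$. For small $\varepsilon$, we have $\mathbb E|U-U'|\ge c\Sigma\sqrt n$. Passing from $U$ to $U'$ through the values $F(f^{(i)})$ and using (4), we get

$$
c\Sigma\sqrt n\le2W+2I\,\mathbb E|X_j-X_{j-1}|.
$$

Summing over $j=2,\dots,n$ gives $c(n-1)\Sigma\sqrt n\le2(n-1+I)W$. Hence $W\ge c\sigma n^{3/2}$. ∎

When the window reaches the end of the horizon, the order in a) and c) is exact, and it is already achieved without tuning.

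**Proposition 4.1.** *Let Assumptions 1 and 2 hold, and let forecasts be revised only at leads $\tau\le H$. The untuned lookahead that plans to period $T$ has regret at most $4\bar P\nu\sqrt H\,T$.*

*Proof.* Let $a^t$ consist of the actual surpluses through period $t$, followed by the surpluses computed from the forecasts at time $t$. Put $\Psi_t(R)=V_{2t}(R;a^t)-V_{2t}(R;a^{t-1})$.

By telescoping, the policy costs $V_0(R_0;a^0)+\sum_{t=1}^T\Psi_t(R_t)$. Since $a^t$ and $a^{t-1}$ agree before period $t$,

$$
V_0(R_0;a^t)-V_0(R_0;a^{t-1})\ge\min_R\Psi_t(R).
$$

The excess over the perfect-information cost $V_0(R_0;a^T)$ is thus at most $\sum_t\int_0^K|\Psi_t'(R)|\,dR$.

Let $q$ differ from zero and from all buying and selling prices. Then $c_i(u)-qu$ has a unique minimizer $u_i^*(q)$. Backward induction shows that $V_i(R;a)+qR$ has a unique minimizer $R_i^*(q;a)$, with

$$
R_{i-1}^*(q;a)=\Pi_{[0,K]}\big(R_i^*(q;a)-u_i^*(q)\big).
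$$

The action $u_i^*(q)$ depends on $a$ only in charge steps with $0<q<b_{t'}$, where it equals $a_{t'}$. The projection multiplies differences by factors in $[0,1]$. Hence

$$
|R_{2t}^*(q;a^t)-R_{2t}^*(q;a^{t-1})|\le\max_{l\ge t}\Big|\sum_{t'=t}^l\mathbf 1_{\{0<q<b_{t'}\}}(a^t_{t'}-a^{t-1}_{t'})\Big|. \tag{5}
$$

The integral of the left side over $q$ equals $\int_0^K|\Psi_t'|$, because both measure the area between two monotone marginal value curves.

Split each increment in (5) into a martingale difference and a predictable part, and note that $\mathbb E(f_{t',t'}-f_{0,t'})^2\le H\nu^2$. The martingale differences are independent across $t'$. For each $t'$, their variances sum to at most $(\beta^c)^2H\nu^2$. By the Doob and Cauchy–Schwarz inequalities, they contribute at most $2\beta^c\nu\sqrt H\,T$ to the expected sum of (5) over $t$.

The surplus is a difference of two convex $\beta^c$-Lipschitz functions of the forecast. Its predictable part therefore has expected total variation at most $2\beta^c\nu\sqrt H$ for each $t'$. Adding the two contributions and integrating over $q\in(0,\bar b)$ completes the proof. ∎

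## 5 The Frozen Lookahead Algorithm

Our policy keeps the shadow prices of one deterministic plan and applies them to the actual wind. We first fix a rule for breaking ties.

Let $0=p_0<\dots<p_J$ be the distinct values among zero and the prices $s_t,b_t$. Write $[p_j]=j$ for the rank of a price. For a *price index* $\xi\in\mathbb R$, put $h_j(\xi)=\min\{1,(\xi-j)^+\}$. Let $q(\xi)=p_j$, where $j$ is $\lfloor\xi\rfloor$ truncated to $\{0,\dots,J\}$. Define

$$
\begin{aligned}
u_{2t+1}(\xi;a)&=-\gamma^d+\gamma^dh_{[s_t]}(\xi),\\
u_{2t+2}(\xi;a)&=a_th_0(\xi)+(\Gamma-a_t)h_{[b_t]}(\xi).
\end{aligned} \tag{6}
$$

Each period thus presents three offers of energy, of sizes $\gamma^d$, $a_t$ and $\Gamma-a_t$. Offers cheaper than $q(\xi)$ are accepted, dearer ones are rejected, and ties are accepted pro rata.

The action $u_i(\xi;a)$ minimizes $c_i(u)-q(\xi)u$ when the surplus is $a$. It is nondecreasing in $\xi$, and affine in $a_t$ with slope in $[0,1]$.

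A *plan* for $a$ from level $r_j$ consists of levels $r_i\in[0,K]$ and indices $\xi_i$ for $j<i\le N$, with $\xi_{N+1}=0$, such that

$$
r_i-r_{i-1}=u_i(\xi_i;a),\qquad \xi_{i+1}>\xi_i\Rightarrow r_i=K,\qquad \xi_{i+1}<\xi_i\Rightarrow r_i=0. \tag{7}
$$

To see that a plan exists, charge $w(kh+h^2/2)$ for accepting a fraction $h\in[0,1]$ of an offer of size $w$ and rank $k$. Minimize the total subject to the storage constraints. This is a feasible convex quadratic program, and its optimality conditions give (7), with $\xi_i$ the multipliers of the balance equations. We fix a measurable choice of solution.

Since $q$ is nondecreasing and $q(0)=0$, the prices $q(\xi_i)$ certify that every plan also solves the original deterministic lookahead.

**Algorithm 1: The frozen lookahead.** Let $\hat r_i$ denote the actual level after step $i$. Start with $j=0$ and $\hat r_0=R_0$.

1. Let $t$ be the period containing step $j+1$. Set $a_{t'}=\mathbb E[A_{t'}\mid\mathcal F_t]$ for $t\le t'\le T$. Compute a plan $(r,\xi)$ for $a$ from level $\hat r_j$.
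2. For $i=j+1,j+2,\dots$, use the observed surplus to move to
$$\hat r_i=\Pi_{[0,K]}\big(\hat r_{i-1}+u_i(\xi_i;A)\big).$$
Mark step $i$ *empty* if $r_i=0$ or $\hat r_i=0$. Mark it *full* if $r_i=K$ or $\hat r_i=K$.
3. Stop after step $N$. Before then, as soon as three steps $j<i_1<i_2<i_3$ are marked empty–full–empty or full–empty–full, set $j=i_3$ and return to 1.

The policy is nonanticipative. It is feasible because a truncated action lies between zero and the intended action. Line 1 solves the lookahead of Ghadimi and Powell with wind bounds $D_{t'}+a_{t'}/\beta^c$.

For the analysis, call $(x,\xi)$ an *$\eta$-plan on $[j,l]$* if, for $j<i\le l$,

$$
\begin{gathered}
x_i-x_{i-1}=u_i(\xi_i;A),\qquad -\eta\le x_i\le K+\eta,\\
\xi_{i+1}>\xi_i\Rightarrow x_i\ge K-\eta,\qquad \xi_{i+1}<\xi_i\Rightarrow x_i\le\eta.
\end{gathered}
$$

We keep the convention $\xi_{N+1}=0$. Once two such plans separate, they cannot approach each other again.

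**Lemma 5.1.** *Let $(x,\xi)$ be an $\eta$-plan and $(x',\xi')$ an $\eta'$-plan on $[j,l]$. Put $\Delta=x'-x$ and $\delta=\eta+\eta'$, and suppose that $|\Delta_j|\le\delta$. Then, for $j\le i\le i'\le l$,*

$$
\Delta_i\le\max\{\delta,\Delta_{i'}\},\qquad -\Delta_i\le\max\{\delta,-\Delta_{i'}\}.
$$

*If $l=N$, then $|\Delta_i|\le\delta$ for all $i$.*

*Proof.* At the first $i$ with $\Delta_i>\delta$, the difference has increased, so $\xi_i'>\xi_i$. Also $x_i'>\eta'$ and $x_i<K-\eta$. Therefore

$$
\xi_{i+1}'\ge\xi_i'>\xi_i\ge\xi_{i+1},
$$

and $\Delta_{i+1}\ge\Delta_i$ if $i<l$. By induction, $\Delta$ is nondecreasing from $i$ to $l$, and $\xi'_{l+1}>\xi_{l+1}$. The latter is impossible if $l=N$. Exchanging the two plans gives the remaining claims. ∎

Let $0=j_0<j_1<\dots$ be the successive values of $j$ in Algorithm 1, with $j_k=N$ after the last one. Block $k$ consists of steps $j_k+1,\dots,j_{k+1}$. Its plan is made in period $t_k$. For empty blocks, put $t_k=T$ and set all errors and losses to zero.

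Fix a nonempty block $k$ with plan $(r,\xi)$ for $a$. Write $j=j_k$ and $m=j_{k+1}$. For all steps up to $N$, including those after the block, define

$$
e_i=\sum_{i'=j+1}^i\big[u_{i'}(\xi_{i'};A)-u_{i'}(\xi_{i'};a)\big],\qquad x_i=r_i+e_i,\qquad \eta(l)=\max_{j\le i\le l}|e_i|.
$$

Then $(x,\xi)$ is an $\eta(l)$-plan on $[j,l]$. Put $\eta_k=\eta(m)$.

The following quantity measures how close the plan comes to both storage limits after the block:

$$
d(l)=\max\Big\{\min_{m\le i\le l}r_i,\ \min_{m\le i\le l}(K-r_i)\Big\}\quad(m\le l<N),\qquad d(N)=0.
$$

The loss of the block is

$$
L_k=\sum_{i=j+1}^mc_i(\hat r_i-\hat r_{i-1})+V_m(\hat r_m;A)-V_j(\hat r_j;A).
$$

These losses telescope, so the regret equals $\sum_k\mathbb EL_k$.

**Lemma 5.2.** *On every sample path:*

*a) $L_k\le\bar b\,[9\eta_k+2d(l)+2\eta(l)]$ for all $l\ge m$;*

*b) $d(j_{k+2})\le2\eta(j_{k+2})+2\eta_{k+1}$.*

*Proof.* Within the block, $\hat r_i-x_i$ is the projection of $\hat r_{i-1}-x_{i-1}$ onto $[-x_i,K-x_i]$. This interval contains $-e_i$. By induction,

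$$
|\hat r_i-x_i|\le\eta_k\qquad(j\le i\le m). \tag{8}
$$

*Part a).* The difference $\hat r-x$ rises only at empty steps and falls only at full steps. By the stopping rule, it has at most two monotone runs before step $m$. Including step $m$, the total truncation in the block is therefore at most $6\eta_k$. Likewise, by (7), the prices $q_i=q(\xi_i)$ for $j<i\le m$ have at most two monotone runs. Their total variation is at most $2\bar b$.

Let $r^*$ be a plan for the true surplus $A$ from level $\hat r_j$, and put $\Delta=r^*-x$. The minimizing property of (6), followed by summation by parts, gives

$$
\begin{aligned}
\sum_{i=j+1}^m\big[c_i(x_i-x_{i-1})-c_i(r_i^*-r_{i-1}^*)\big]
&\le-q_m\Delta_m+\sum_{i=j+1}^{m-1}(q_{i+1}-q_i)\Delta_i\\
&\le\bar b|\Delta_m|+2\bar b\eta_k.
\end{aligned}
$$

For the last inequality, a price increase implies $r_i=K$ and hence $\Delta_i\le\eta_k$. A price decrease implies $r_i=0$ and hence $\Delta_i\ge-\eta_k$.

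Truncation adds at most $6\bar b\eta_k$ to the cost. By (8),

$$
V_m(\hat r_m;A)-V_m(r_m^*;A)\le\bar b(|\Delta_m|+\eta_k).
$$

Since $r^*$ is optimal, these bounds give $L_k\le\bar b(9\eta_k+2|\Delta_m|)$.

For $m\le i\le l$, we have $\Delta_i\le K-r_i+\eta(l)$ and $-\Delta_i\le r_i+\eta(l)$. Lemma 5.1, applied to $x$ and the $0$-plan $r^*$, now yields $|\Delta_m|\le d(l)+\eta(l)$. Its last assertion covers the case $l=N$.

*Part b).* Let $l=j_{k+2}$. We may assume $l<N$, so block $k+1$ ended with three alternating marks. Let $x'$ be its path, and put

$$
\Delta=x'-x,\qquad \delta=\eta(l)+\eta_{k+1}.
$$

Since $x_m'=\hat r_m$, inequality (8) allows us to apply Lemma 5.1 on $[m,l]$.

Suppose the marks at $i_1<i_2<i_3$ are empty–full–empty; the other case is symmetric. By the definition of the marks and (8) for block $k+1$,

$$
x'_{i_1}\le\eta_{k+1},\qquad x'_{i_2}\ge K-\eta_{k+1},\qquad x'_{i_3}\le\eta_{k+1}.
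$$

Thus $\Delta_{i_3}\le\delta$ and $-\Delta_{i_2}\le\delta$. Lemma 5.1 gives $\Delta_{i_2}\le\delta$ and $-\Delta_{i_1}\le\delta$. Since $|x_i-r_i|\le\eta(l)$, we conclude that $K-r_{i_2}\le2\delta$ and $r_{i_1}\le2\delta$. ∎

Part b) says that the cycle completed in the next block shields the current block from the distant future. We can now prove the main bound.

**Theorem 5.1.** *Under Assumptions 1 and 2, Algorithm 1 has regret at most $250\,\bar P\nu T$.*

*Proof.* Fix block $k$ and condition on $\mathcal F_{t_k}$. Let $Q(l)^2$ be the sum of $\operatorname{Var}(A_{t'}\mid\mathcal F_{t_k})$ over the charge steps in $(j,l]$. Put $Q_k=Q(j_{k+2})$.

The actions (6) are affine in the surplus, so $e$ has conditionally independent, centered increments. Let $\mathcal G_i$ be generated by $\mathcal F_{t_k}$ and the surpluses used through step $i$. This filtration omits later forecast revisions. In it, $e$ is a martingale with predictable variation at most $Q^2$, and $m$ is a stopping time.

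For every $\mathcal G$-stopping time $S$, we have the standard inequality (cf. Burkholder and Gundy, 1970)

$$
\mathbb E\eta(S)\le3\,\mathbb EQ(S). \tag{9}
$$

Indeed, stopping just before $Q$ exceeds $\lambda$ and applying the maximal inequality gives

$$
\mathbb P(\eta(S)>\lambda)\le\mathbb P(Q(S)>\lambda)+\lambda^{-2}\,\mathbb E\min\{Q(S)^2,\lambda^2\}.
$$

Integrating over $\lambda>0$ proves (9). In particular, $\mathbb E\eta_k\le3\mathbb EQ_k$ for every $k$.

We cannot apply (9) at $j_{k+2}$, because that step depends on later revisions. Instead, define

$$
B=\min_{l\ge m}\,[d(l)+3Q(l)].
$$

The first minimizer is $\mathcal G_m$-measurable and at least $m$, so it is a stopping time. Lemma 5.2 a) and (9) give

$$
\mathbb EL_k\le\bar b\,(27\,\mathbb EQ_k+2\,\mathbb EB). \tag{10}
$$

Let $S$ be the last $l\ge m$ with $Q(l)\le B/12$, or $S=m$ if there is none. This is also a stopping time, and $Q(S)\le B/12+Q_k$.

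If $j_{k+2}>S$, then $B\le12Q_k$. Otherwise, Lemma 5.2 b) gives $B\le2\eta(S)+2\eta_{k+1}+3Q_k$. In either case,

$$
B\le2\eta(S)+2\eta_{k+1}+12Q_k.
$$

Taking expectations and using (9), we obtain

$$
\mathbb EB\le\tfrac12\mathbb EB+18\,\mathbb EQ_k+6\,\mathbb EQ_{k+1}.
$$

Since $B$ is bounded, $\mathbb EB\le36\mathbb EQ_k+12\mathbb EQ_{k+1}$. Substituting in (10) and summing bounds the regret by $123\,\bar b\,\mathbb E\sum_kQ_k$.

Finally, (1) and (3) imply

$$
Q_k^2\le(\beta^c)^2(t_{k+2}-t_k)\sum_{t_k<t'\le t_{k+2}}\nu_{t'}^2.
$$

Each period lies in at most two of the intervals $(t_k,t_{k+2}]$. By the Cauchy–Schwarz and Jensen inequalities,

$$
\mathbb E\sum_kQ_k\le2\beta^c\,\mathbb E\Big(T\sum_{t'=1}^T\nu_{t'}^2\Big)^{1/2}\le2\beta^c\nu T.
$$

Since $\bar b\beta^c=\bar P$, the regret is at most $246\bar P\nu T$. ∎

**Corollary 5.1.** *Fix the efficiencies, let Assumptions 1 and 2 hold, and let $T\ge8H$.*

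*a) For every profile $\sigma_1,\dots,\sigma_H$, the minimax regret over instances of the additive model with prices at most $\bar P$ is*

$$
\Theta\Bigg(\bar P\,T\max_{1\le L\le H}\sqrt{\frac{\sigma_1^2+\dots+\sigma_L^2}{L}}\Bigg).
$$

*Algorithm 1 attains this order.*

*b) For $H\ge20$ and $0<\rho\le H^{-1/2}$, there is an instance of the proportional model on which every lookup table has at least $c\sqrt H$ times the regret of Algorithm 1. Here $c>0$ depends only on the efficiencies.*

*Proof.* Combine Theorem 5.1 with Theorems 4.1 and 4.2 a), rescaling prices if necessary. ∎

We close this section with three remarks.

First, take $\rho^2H=1$, so that a relative forecast error of constant order is resolved through more and more revisions. On the instances of Theorem 4.2 a), every lookup table loses a fixed fraction of $\bar P\bar fT$. Algorithm 1 loses a fraction $O(H^{-1/2})$.

Second, Theorem 4.2 holds for the globally best parameters, so a better stochastic search method cannot remove the loss. It does not cover parameters that vary with calendar time, prices or the storage level.

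Finally, these are worst-case statements with unoptimized constants. They do not conflict with the gains reported by Ghadimi and Powell, and we make no numerical comparison at $H=23$. Algorithm 1 also requires the conditional mean of the surplus and a plan for the whole remaining horizon.

## 6 Conclusion

For one storage device with known prices satisfying Assumption 2 and independent martingale forecasts, the worst-case cost of forecast error is governed by the largest ratio of the error to the square root of its lead. A deterministic lookahead attains this order if it is re-solved only after a storage cycle. Re-solving in every period with the best lookup table can lose a further factor of order $\sqrt H$. The corresponding rates for several devices, and for revisions correlated across delivery periods, are not settled here.
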